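# Gaussian mixtures with an unknown mean–variance law: recovery by the Beurling-LASSO without sparsity or separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giard, De Castro and Marteau introduced a reweighted Beurling-LASSO (BLASSO) for Gaussian mixtures with unknown diagonal covariances, and analyzed it for finite mixtures with widely separated components. We ask which other mixing measures this estimator recovers.

We show that sparsity and separation can both be replaced by a mean–variance law that the estimator does not know. If the means and smoothed standard deviations are collinear in each coordinate, the BLASSO is consistent for every mixing measure, discrete or continuous. The same holds for univariate normal variance–mean mixtures and, as a consequence, for all two-component mixtures. For laws of bounded slope, each moment of the mixing measure is estimated at a nearly parametric rate, uniformly in the number of components.

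In dimension one we prove a converse. Away from the boundary of the parameter set and from its largest variance, a recovered measure must locally obey a smooth mean–variance law. We also give an explicit necessary and sufficient condition for all measures obeying a given analytic law to solve the noiseless problem.

## 1 Introduction

In many applications of Gaussian mixtures, the spread of a component is tied to its mean. The standard deviation is often taken proportional to the mean in length-frequency or flow cytometry data. In normal variance–mean mixtures [1], the mean is an affine function of the variance. The components of such models overlap heavily, and may form a continuum.

The BLASSO estimates a mixing measure by convex optimization, without being given the number of components. Giard, De Castro and Marteau [8] extended it to unknown diagonal covariances by weighting the penalty with the $L^2$ norm of each component. Their guarantees for the mixing measure require finitely many components, placed far apart.

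Some restriction is unavoidable. A wide Gaussian is itself a mixture of narrower ones, so the density does not determine the mixing measure, and the penalty must choose among many representations. This paper studies that choice.

### 1.1 Continuous sparse regression without sparsity

We observe independent variables $X_1,\dots,X_n\in\mathbb R^d$ with law
$$\int \mathcal N\big(t,\operatorname{diag}(u_1^2,\dots,u_d^2)\big)\,d\mu^0(t,u),$$
where $\mu^0$ is any probability measure on a compact parameter set. The estimator of [8] uses a smoothing parameter $\tau>0$, which replaces $u_k$ by
$$\sigma_k=(u_k^2+\tau^2/2)^{1/2}.$$

Our question is the following.

> Are there curves or surfaces of parameters on which *every* mixing measure is recovered, although the estimator searches the whole parameter set? Which ones?

### 1.2 Related works

**Positive super-resolution.** When the width of the components is known, positivity can replace separation, typically through Chebyshev systems [4, 5, 6, 15]. Poon and Peyré [14] studied support stability for two merging spikes with a multidimensional parameter. For two univariate Gaussians, they observed numerically that their limiting certificate is valid when the means do not vary too much relative to the standard deviations. For the reweighted estimator, [8] proves statistical guarantees under separation, and [9] studies its computation.

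**Identifiability.** Nguyen and Nguyen [13] characterize the compact sets on which univariate location-scale mixtures are identifiable. In particular, every continuous graph of the mean over the variance is such a set. Their support is prescribed, whereas our candidates range over a set on which identifiability fails.

**Estimation rates.** Belomestny and Panov [2] give a two-step estimator designed for normal variance–mean mixtures. Minimax rates for finite mixtures are obtained in [10, 16] for one-parameter families and in [12] for location-scale Gaussians.

**Positioning.** We keep the estimator of [8] unchanged. To our knowledge, ours are the first recovery guarantees for it that allow continuous mixing measures. The estimator is told neither the law nor its type.

### 1.3 Contributions

- We construct closed-form dual certificates that saturate on a whole $d$-dimensional set of parameters.
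- We derive error bounds that do not depend on the number of components, and that remain valid when the law holds only approximately.
- In dimension one, we show that a mean–variance law is locally necessary, and we characterize the admissible analytic laws.

**Theorem 1.1 (Recovery under an unknown law, informal result).** *Suppose that $t_k=m_k+c_k\sigma_k$ on the support of $\mu^0$, for unknown bounded $m,c\in\mathbb R^d$. With regularization of order $n^{-1/2}$, the BLASSO estimator satisfies*
$$\mathbb E\Big|\int P\,d(\hat\mu_n-\mu^0)\Big|\lesssim \frac{(\ln n)^{d+q}}{\sqrt n}$$
*for each polynomial $P(t,\sigma)$ of degree $q$. For $d=1$ and the law $t=m+c\sigma^2$, the rate is $n^{-1/2+o(1)}$.*

For instance, the average within-component variance is estimated at a nearly parametric rate. Over the set of candidates it is not even identifiable.

**Theorem 1.2 (Necessity of a law, informal result).** *Let $d=1$. If the BLASSO is consistent for $\mu^0$, then the interior part of the support of $\mu^0$ below its largest variance lies locally on smooth curves $t=\gamma(\sigma^2)$. All measures on an analytic curve solve the noiseless problem if and only if an explicit series $w_\gamma$ is nonnegative.*

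**Comparison with the state-of-the-art rates.** For $s$ components obeying a law of bounded slope, we obtain the uniform rate $n^{-1/(4s)+o(1)}$ for the whole measure, without knowledge of $s$. The minimax rate over unrestricted heteroscedastic mixtures with known $s$ is $n^{-1/(8s-4)}$ [12], which is slower for every $s\ge2$. For a known, strongly identifiable one-parameter family and known $s$, it is $n^{-1/(4s-2)}$ [10]. We do not claim that our exponent is optimal.

The numerical example of [8] has separation about $1.1$, while the theory there requires more than $8.6$. It is covered by Theorem 1.1, with $c\approx(1.05,0)$.

**Outline.** Section 2 defines the estimator and the laws. Section 3 states the recovery guarantees, and Section 4 presents the certificates. Section 5 contains the converse, and Section 6 discusses open problems. Proofs are in the appendix.

## 2 Statistical modeling

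### 2.1 Model and estimator

We use the coordinates $x=(t,\sigma)$. The parameter set $\mathcal X$ is a compact subset of a box
$$\mathcal K=[-M,M]^d\times[\sigma_-,\sigma_+]^d,\qquad \sigma_->0.$$
Let $g_x$ be the density of $\mathcal N(t,\operatorname{diag}(\sigma_k^2))$, and set
$$G\mu=\int g_x\,d\mu(x),\qquad G^*p(x)=\int p(y)g_x(y)\,dy,\qquad W(x)=\|g_x\|_2=\prod_{k=1}^d(4\pi\sigma_k^2)^{-1/4}.$$
We use $G^*p$ whenever the integral converges absolutely, even if $p\notin L^2$. We write $\|\nu\|$ for the total variation norm. The norm $\|\nu\|_{\rm BL}$ is the supremum of $\int\phi\,d\nu$ over $1$-Lipschitz functions with $|\phi|\le1$.

Let $\hat g_n$ be the density of $\frac1n\sum_i\mathcal N(X_i,\frac{\tau^2}2I_d)$. The BLASSO minimizes
$$J(\mu)=\frac12\|\hat g_n-G\mu\|_2^2+\kappa\int W\,d\mu \tag{1}$$
over the set $\mathcal M(\mathcal X)^+$ of finite nonnegative measures. By Plancherel's formula, $J(\mu)$ is the objective of [8] evaluated at the reweighted measure $W\mu$.

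Following [8], $\mu_n^\star$ denotes an exact minimizer. The notation $\hat\mu_n$ stands for any measurable choice in $\mathcal M(\mathcal X)^+$ with $J(\hat\mu_n)\le J(\mu^0)$.

### 2.2 The noiseless problem

**Definition 2.1.** A measure $\mu^0\in\mathcal M(\mathcal X)^+$ is *minimal* if it solves
$$\min\Big\{\int W\,d\mu:\ \mu\in\mathcal M(\mathcal X)^+,\ G\mu=G\mu^0\Big\}. \tag{2}$$
It is *identified* if it is the only solution.

The following standard fact relates (2) to consistency. It is proved in Appendix A.

**Lemma 2.2.** *Fix $\tau$, and let $\kappa=\kappa_n\to0$ with $n\kappa_n\to\infty$.*

1. *$\|\hat\mu_n-\mu^0\|_{\rm BL}\to0$ in probability, uniformly over any weakly compact set of identified probability measures.*
2. *If $\mu^0$ is not minimal, then $\mathbb P(\|\mu_n^\star-\mu^0\|_{\rm BL}>\varepsilon)\to1$ for some $\varepsilon>0$.*

### 2.3 Mean–variance laws

**Definition 2.3.** A *flat* is a product $\mathcal L_1\times\dots\times\mathcal L_d$, where $\mathcal L_k$ is a straight line in the plane $(t_k,\sigma_k)$. It is *regular* if no $\mathcal L_k$ is of the form $\{\sigma_k=\text{const}\}$. A regular flat is the zero set of a *residual*
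$$R(x)=\Big(\sum_{k=1}^d(t_k-m_k-c_k\sigma_k)^2\Big)^{1/2}.$$
For $d=1$, a *variance–mean line* is the zero set of a residual $R(x)=|t-m-c\sigma^2|$.

Flats carry all scale mixtures with unknown center, all location mixtures with an unknown common diagonal covariance, and all two-component mixtures. Variance–mean lines carry the normal variance–mean mixtures, whatever the value of $\tau$.

## 3 Estimation guarantees

### 3.1 Exact recovery

**Theorem 3.1 (Main result: recovery without sparsity or separation).** *Every measure in $\mathcal M(\mathcal X)^+$ carried by a flat is identified. For $d=1$, so is every measure carried by a variance–mean line.*

The lines meeting a given compact set form a compact family. Hence the probability measures on $\mathcal X$ carried by some flat form a weakly compact set. By Lemma 2.2, the BLASSO is uniformly consistent on this whole class.

Problems (1) and (2) also make sense on a compact set of Gaussians with full covariance matrices, with $W(x)=\|g_x\|_2$. Conditioning on $d-1$ coordinates gives the following consequence.

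**Corollary 3.2 (Two components, arbitrary covariances).** *In the full-covariance model, in every dimension, every measure with at most two atoms is identified.*

Both results are proved in Appendix C. Corollary 5.2 below shows that two cannot be replaced by three.

### 3.2 Error bounds

**Theorem 3.3 (Estimation error).** *Let $R$ be the residual of a regular flat with $|m_k|,|c_k|\le B$. Let $\mu^0$ be any probability measure on $\mathcal X$, and put $\delta^2=\int R^2d\mu^0$. Take $\kappa=\kappa_0/\sqrt n$ with $\kappa_0>0$. Then, for $n\ge n_0$,*
$$\mathbb E\int R^2\,d\hat\mu_n+\sqrt n\;\mathbb E\|G(\hat\mu_n-\mu^0)\|_2^2\le C\Big(\delta^2+\frac{(\ln n)^d}{\sqrt n}\Big). \tag{3}$$
*Moreover, every monomial $P(t,\sigma)$ of degree at most $q$ satisfies*
$$\mathbb E\Big|\int P\,d(\hat\mu_n-\mu^0)\Big|\le C\Big(\delta^2+\frac{(\ln n)^{d+q}}{\sqrt n}\Big). \tag{4}$$
*The constants $C,n_0$ depend only on $\mathcal K,B,\kappa_0,q$. For a variance–mean line with $|m|,|c|\le B$, both bounds hold with the powers of $\ln n$ replaced by $e^{C\sqrt{\ln n}}$.*

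The proof is in Appendix D. For fixed $\tau$, the tuning proposed in [8] for unknown $s$ has the required form.

**Remark 3.4 (Learning the law).** Suppose that $\mu^0$ lies on the flat and that $\sigma_k$ is not constant under $\mu^0$. The least-squares line of $t_k$ on $\sigma_k$ under $\hat\mu_n$ depends smoothly on the moments of degree at most two. It therefore estimates $(m_k,c_k)$ with error $O_{\mathbb P}((\ln n)^{d+2}/\sqrt n)$.

**Remark 3.5 (Constant coefficient of variation).** The law may instead be $t_k=m_k+c_ku_k$ in the unsmoothed parameters, with $u_k\ge u_{\min}>0$ on $\mathcal X$. Since $0\le\sigma_k-u_k\le\tau^2/(4u_{\min})$, we then have $\delta^2=O(\tau^4)$. The constants in Theorem 3.3 do not depend on $\tau$. Taking $\tau\le n^{-1/4}$ thus gives the rate $(\ln n)^{d+q}/\sqrt n$ for all moments of $(t,u)$ of degree at most $q$.

**Corollary 3.6 (Finite mixtures).** *In the setting of Theorem 3.3, suppose that $\mu^0=\sum_{j=1}^sa_j\delta_{x_j}$, with distinct atoms in $\{R=0\}$. Put $\varepsilon_n=(\ln n)^{d+2s}/\sqrt n$ for a flat, and $\varepsilon_n=e^{C\sqrt{\ln n}}/\sqrt n$ for a variance–mean line.*

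1. *With $C$ depending only on $\mathcal K,B,\kappa_0,s$,*
$$\mathbb E\|\hat\mu_n-\mu^0\|_{\rm BL}\le C\varepsilon_n^{1/(2s)}.$$
2. *Let $(V_j)$ be the Euclidean Voronoi partition generated by the atoms. With $C'$ depending also on their minimal distance,*
$$\mathbb E\Big[|\hat\mu_n(V_j)-a_j|+\Big|\int_{V_j}(x-x_j)\,d\hat\mu_n\Big|+\int_{V_j}|x-x_j|^2d\hat\mu_n\Big]\le C'\varepsilon_n .$$

## 4 Dual certificates

The certificates of [8] interpolate at the atoms, and separation makes the interpolation system nearly diagonal. Ours depend only on the law. They play the roles of the global and local certificates of [8].

**Proposition 4.1 (Certificates for a law).** *Let $R$ be the residual of a regular flat or of a variance–mean line, with parameters bounded by $B$. Let $P$ be a monomial of degree at most $q$. There are functions $p,p_P$ such that, on $\mathcal K$,*
$$C^{-1}R^2\le W-G^*p\le CR^2,\qquad |P-G^*p_P|\le CR^2. \tag{5}$$
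*For a flat,*
$$|p(y)|\le C\prod_k|y_k-m_k|^{-1/2},\qquad |p_P(y)|\le C(1+|y|)^q.$$
*For a variance–mean line, both functions are bounded in absolute value by $C|y-m|^{-1/2}e^{C|y|}$. Here $C$ depends only on $\mathcal K,B,q$.*

We describe $p$ for a flat. The weight $W$ is homogeneous of degree $-1/2$ in each $\sigma_k$, so we use functions with the same homogeneity. For a standard normal variable $Z$, put
$$F(z)=\mathbb E|z+Z|^{-1/2},\qquad \theta(z)=\frac{\mathbb E[\operatorname{sgn}(z+Z)\,|z+Z|^{-1/2}]}{F(z)},\qquad r=-\frac{F'}F .$$
The certificate is
$$p(y)=(4\pi)^{-d/4}\Big(\prod_{k=1}^d\frac{|y_k-m_k|^{-1/2}}{F(c_k)}\Big)\Big(1+\sum_{k=1}^d\frac{r(c_k)}{\theta'(c_k)}\big[\operatorname{sgn}(y_k-m_k)-\theta(c_k)\big]\Big). \tag{6}$$

One-dimensional certificates can be negative, so their upper bounds cannot simply be multiplied. The additive bracket in (6) avoids this difficulty. Its validity rests on the convexity of $-\ln F$ as a function of $\theta$, which is the content of the next lemma.

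**Lemma 4.2.** *The function $F$ is even, with $F'<0$ on $(0,\infty)$, and $\theta'$ never vanishes. Set*
$$D_c(z)=\ln\frac{F(c)}{F(z)}-\frac{r(c)}{\theta'(c)}\big(\theta(z)-\theta(c)\big).$$
*Then $D_c(z)/(z-c)^2$ extends to a positive continuous function of $(c,z)\in\mathbb R^2$.*

Both statements are proved in Appendix B.

## 5 Necessity of a mean–variance law

In this section $d=1$, and we use the variance $v=\sigma^2$ as a coordinate. The parameter set is a nondegenerate rectangle $\mathcal X=[-M,M]\times[v_0,v_1]$ with $v_0>0$, and $W(v)=(4\pi v)^{-1/4}$.

Let $\mathcal H=\frac12\partial_t^2-\partial_v$. Since $\mathcal HG^*p=0$, every function $w=W-G^*p$ solves
$$\mathcal Hw=-W'(v)>0. \tag{7}$$
If $w\ge0$, then $\partial_t^2w=-2W'>0$ at each interior zero. The curvature of a certificate in the direction of the mean is thus prescribed. This has a counterpart in [8], where the corresponding entry of the normalized Riemannian Hessian of the kernel is identically $-1$.

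### 5.1 The support of a minimal measure

**Theorem 5.1.** *Let $\mu^0$ be minimal. Let $x^*=(t^*,v^*)$ be a point of its support with $|t^*|<M$ and $v^*>v_0$.*

1. *Near each of its points in $(-M,M)\times(v_0,v^*)$, the support is contained in a $C^\infty$ graph $t=\gamma(v)$.*
2. *Let $K,K^*$ be compact rectangles in $(-M,M)\times(v_0,v_1]$, with $\max_Kv<\min_{K^*}v$ and $x^*\in K^*$. There is $\Lambda$, depending only on $\mathcal X,K,K^*$, such that any two support points in $K$ satisfy*
$$|t-t'|\le\Lambda\big(|t-t'|^2+|v-v'|\big). \tag{8}$$

**Corollary 5.2.** *The support of a minimal measure has zero area. Moreover, there is a nonempty open set of triples of points, none of which is the support of a minimal measure.*

By Lemma 2.2, the BLASSO is inconsistent for all the corresponding three-component mixtures, and for every mixing measure with a density.

### 5.2 A criterion for analytic laws

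Let $\gamma:[v_0,v_1]\to(-M,M)$ extend to a bounded holomorphic function on a complex neighborhood $O$ of $[v_0,v_1]$. Define
$$b_1=0,\qquad b_2=-2W',\qquad b_{j+2}=2b_j'-2\gamma'b_{j+1}\quad(j\ge1), \tag{9}$$
and
$$w_\gamma(t,v)=\sum_{j\ge2}b_j(v)\frac{(t-\gamma(v))^j}{j!}.$$
This is the classical series solution of the sideways heat equation (see [3]), written for (7) with zero Cauchy data on the graph of $\gamma$.

**Theorem 5.3.** *The series converges on $\mathcal X$, and the following are equivalent.*

- *(a) Every measure carried by the graph of $\gamma$ is minimal.*
- *(b) Some measure whose support is the whole graph is minimal.*
- *(c) $w_\gamma\ge0$ on $\mathcal X$.*

*If $w_\gamma>0$ at all points of $\mathcal X$ off the graph, then every measure carried by the graph is identified. This strict condition holds for $\gamma(v)=m+c\sqrt v$ and for $\gamma(v)=m+cv$. It persists under holomorphic perturbations of $\gamma$ that are real on $[v_0,v_1]$ and uniformly small on $O$.*

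The BLASSO therefore recovers an infinite-dimensional family of laws. It does not recover all analytic laws: $\gamma(v)=\varepsilon\sin(v/\varepsilon^2)$ violates (8) for small $\varepsilon$. The proofs for this section are in Appendix E.

## 6 Discussion and open problems

**Scope of the rates.** The constants in Theorem 3.3 depend on the slope bound $B$. For flats that are not regular, and in Corollary 3.2, we prove consistency without a rate. We control the estimated measure, but not its number of atoms.

**Other laws.** Theorem 5.3 reduces the case of a power law $t=cv^\alpha$ to the sign of one series. We have settled $\alpha\in\{0,\frac12,1\}$ on every rectangle, and do not know the full set of such exponents.

**Higher dimensions.** We do not know whether Theorem 3.1 extends to products of variance–mean lines. A multivariate version of Theorem 5.3 is also open.

## Summary of the main results

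| Mixing measure | Dimension | Guarantee |
|---|---|---|
| Arbitrary, on a flat | any | Identified; uniform consistency |
| Arbitrary, on a flat of bounded slope | any | Moments of degree $q$ at rate $(\ln n)^{d+q}/\sqrt n$ |
| Arbitrary, on a variance–mean line | 1 | Identified; moments at rate $n^{-1/2+o(1)}$ |
| Two atoms, full covariances | any | Identified |
| Support equal to an analytic graph | 1 | Minimal if and only if $w_\gamma\ge0$ |
| Support of positive area, or certain triples | 1 | Inconsistency |

---

# Appendix

## A Proof of Lemma 2.2

Put $\Gamma_n=\hat g_n-G\mu^0$. It is an average of independent centered terms, and $\mathbb E\|\Gamma_n\|_2^2\le(2\pi\tau^2)^{-d/2}/n$. If $G\mu'=G\mu^0$ and $J(\mu)\le J(\mu')$, then
$$\int W\,d\mu\le\int W\,d\mu'+\frac{\|\Gamma_n\|_2^2}{2\kappa},\qquad \|G(\mu-\mu^0)\|_2^2\le4\|\Gamma_n\|_2^2+4\kappa\int W\,d\mu'. \tag{10}$$

*Item 1.* Fix $\varepsilon>0$. There is $\varepsilon'>0$ such that, for every $\mu^0$ in the compact set and every $\mu\in\mathcal M(\mathcal X)^+$,
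$$\int W\,d(\mu-\mu^0)\le\varepsilon'\ \text{ and }\ \|G(\mu-\mu^0)\|_2\le\varepsilon'\quad\Longrightarrow\quad\|\mu-\mu^0\|_{\rm BL}\le\varepsilon.$$
Otherwise, weak limits of counterexamples would give a second solution of (2) for an identified measure. Now apply (10) with $\mu'=\mu^0$.

*Item 2.* Apply (10) to $\mu_n^\star$ and a competitor $\mu'$ with $\int W\,d\mu'<\int W\,d\mu^0$. The conclusion follows because $W$ is bounded and Lipschitz on $\mathcal K$. ∎

## B Proofs related to the dual certificates

For $a>-1$, let
$$F_a^\pm(z)=\mathbb E\big[|z+Z|^a\,\mathbf 1_{\pm(z+Z)>0}\big].$$
In dimension one, $G^*$ maps $|y-m|^a\mathbf 1_{\pm(y-m)>0}$ to $\sigma^aF_a^\pm(z)$, where $z=(t-m)/\sigma$. This image solves the heat equation in $(t,\sigma^2)$. Hence $F_a^+$ and $F_a^-$ solve
$$f''+zf'=af. \tag{11}$$
They are linearly independent, since $F_a^-(z)/F_a^+(z)\to0$ as $z\to+\infty$. They therefore span the solutions of (11).

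### B.1 Proof of Lemma 4.2

Both $F$ and $F\theta$ solve (11) with $a=-1/2$. Their Wronskian shows that $\theta'$ is a nonzero multiple of $e^{-z^2/2}F^{-2}$. Consequently
$$r'=r^2-zr+\tfrac12,\qquad \frac{\theta''}{\theta'}=2r-z,\qquad \Big(\frac r{\theta'}\Big)'=\frac{1/2-r^2}{\theta'}. \tag{12}$$

*We claim that $r^2<1/2$ everywhere.* The function $F$ is even and $r$ is odd, so it suffices to consider $z>0$.

First, $(e^{z^2/2}F')'=-\frac12e^{z^2/2}F<0$ and $F'(0)=0$. Thus $F'<0$ and $r>0$ on $(0,\infty)$.

Next, the function $f=z/2-r$ satisfies $f(0)=0$ and $f'-rf=rz/2>0$. Thus $r<z/2$, which gives $r<1/\sqrt2$ on $(0,\sqrt2]$.

Finally, suppose that $r$ first reaches $1/\sqrt2$ at some $z_1>\sqrt2$. Then $r'(z_1)\ge0$, whereas (12) gives $r'(z_1)=1-z_1/\sqrt2<0$. This proves the claim.

*Conclusion.* By (12),
$$D_c'(z)=\theta'(z)\int_c^z\frac{1/2-r(y)^2}{\theta'(y)}\,dy,$$
which has the sign of $z-c$. Also $D_c(c)=0$ and $D_c''(c)=1/2-r(c)^2>0$. The lemma follows, since $D_c(z)$ is smooth in $(c,z)$. ∎

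### B.2 Proof of Proposition 4.1 for flats

*The function $p$.* Put
$$z_k=\frac{t_k-m_k}{\sigma_k},\qquad A_k=\frac{r(c_k)}{\theta'(c_k)}\big(\theta(z_k)-\theta(c_k)\big).$$
By (6), independence of the coordinates, and the inequality $1+A\le e^A$,
$$\frac{G^*p}{W}=\Big(\prod_k\frac{F(z_k)}{F(c_k)}\Big)\Big(1+\sum_kA_k\Big)\le\exp\Big(-\sum_kD_{c_k}(z_k)\Big).$$
On $\mathcal K$, the vector $z$ is bounded and $|z-c|$ is comparable to $R$. Lemma 4.2 therefore gives $W-G^*p\ge C^{-1}R^2$. The ratio $G^*p/W$ is smooth in $(z,c)$ and attains its maximum $1$ at $z=c$, which gives the upper bound.

*The function $p_P$.* After expanding $P$ in the variables $(t-m,\sigma)$, it suffices to treat products of one-dimensional factors
$$(t-m)^i\sigma^j=\sigma^az^i,\qquad a=i+j.$$
Let $f$ be the solution of (11) having the same value and derivative as $z^i$ at $z=c$. Then $\sigma^af(z)$ is the image under $G^*$ of a combination of the two functions $|y-m|^a\mathbf 1_{\pm(y-m)>0}$. Its coefficients are continuous in $c$.

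Multiplying over the coordinates and summing, we obtain $p_P$ with the stated growth. The difference $P-G^*p_P$ vanishes on the flat, together with its gradient in $t$. Taylor's formula in $t$, at fixed $\sigma$, gives (5). ∎

### B.3 Proof of Proposition 4.1 for variance–mean lines

By translation we may assume that $m=0$. Put $z=t-c\sigma^2$ and $Y=z+\sigma Z$. Completing the square gives
$$G^*[e^{-cy}f](t,\sigma)=e^{-ct+c^2\sigma^2/2}\,\mathbb Ef(Y). \tag{13}$$
For $a\ge-1/2$, define an even function and its odd primitive by
$$S_a(y)=\sum_{j\ge0}\frac{(c^2/2)^j}{j!}\,\frac{|y|^{a+2j}}{\mathbb E|Z|^{a+2j}},\qquad T_a(y)=\int_0^yS_a .$$
The recursion $\mathbb E|Z|^{a+2j}=(a+2j-1)\,\mathbb E|Z|^{a+2j-2}$ gives $\mathbb E|Z|^{a+2j}\ge\frac12\,j!\,\mathbb E|Z|^a$. Hence $S_a(y)\le C|y|^ae^{2|cy|}$. Moreover $\mathbb ES_a(\sigma Z)=\sigma^ae^{c^2\sigma^2/2}$.

By (13), on the line $z=0$:

- $G^*[e^{-cy}(S_a+cT_a)]$ has value $\sigma^a$ and $t$-derivative $0$;
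- $G^*[e^{-cy}T_a]$ has value $0$ and $t$-derivative $\sigma^a$.

*The function $p_P$.* The restrictions of $P$ and $\partial_tP$ to the line are polynomials in $\sigma$. A finite combination of the functions above matches both, and Taylor's formula concludes as before.

*The function $p$.* Take $p=(4\pi)^{-1/4}e^{-cy}(S_{-1/2}+cT_{-1/2})$. Then $w=W-G^*p$ and $\partial_tw$ vanish on the line. Write $S_{-1/2}=\sum_je_j|y|^{2j-1/2}$, so that $e_0>0$ and
$$c^2e_{j-1}=2j\big(2j-\tfrac32\big)e_j\qquad(j\ge1).$$
Differentiating (13), we find that $\partial_tG^*p$ is a positive multiple of
$$\partial_z\mathbb ES_{-1/2}(Y)-c^2\,\mathbb ET_{-1/2}(Y)=e_0\sigma^{-3/2}F'(z/\sigma)-\frac12\sum_{j\ge1}e_j\,\mathbb E\big[\operatorname{sgn}(Y)|Y|^{2j-3/2}\big].$$
Each expectation in the sum has the sign of $z$, while $F'(z/\sigma)$ has the opposite sign. Thus $\partial_tw$ has the sign of $z$, and $w>0$ off the line.

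On the line the full gradient of $w$ vanishes, so (7) gives $\partial_t^2w>0$ there. The ratio $w/R^2$ therefore extends to a positive function, jointly continuous in $(t,\sigma,c)$. Compactness gives (5). ∎

## C Proofs related to exact recovery

### C.1 Proof of Theorem 3.1

Let $\mu\in\mathcal M(\mathcal X)^+$ satisfy $G\mu=G\mu^0$. By Fubini's theorem, $\mu$ and $\mu^0$ give the same integral to $G^*p$ and to each $G^*p_P$.

*Regular flats and variance–mean lines.* By (5),
$$\int W\,d(\mu-\mu^0)=\int(W-G^*p)\,d\mu\ge C^{-1}\int R^2d\mu.$$
So $\mu^0$ is minimal, and any minimizer $\mu$ is carried by $\{R=0\}$. On this set each monomial $P$ equals $G^*p_P$. Thus $\mu$ and $\mu^0$ have the same moments. They are compactly supported, so they coincide.

*Other flats.* Let $I$ be the set of indices for which $\mathcal L_k=\{\sigma_k=\bar\sigma_k\}$. For $k\in I$, comparing Laplace transforms gives
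$$\int e^{\lambda t_k+\lambda^2(\sigma_k^2-\bar\sigma_k^2)/2}\,d\mu=\int e^{\lambda t_k}d\mu^0 .$$
Letting $\lambda\to\infty$ shows that $\sigma_k\le\bar\sigma_k$ holds $\mu$-almost everywhere.

Take the certificate (6) in the coordinates outside $I$, or the constant $1$ if there are none. Multiply it by $\prod_{k\in I}(4\pi\bar\sigma_k^2)^{-1/4}$, and call the result $p$. On the set $\{\sigma_k\le\bar\sigma_k\text{ for all }k\in I\}$ we have $G^*p\le W$, with equality exactly on the flat. Hence $\mu^0$ is minimal, and every minimizer is carried by the flat.

On $\{\sigma_k=\bar\sigma_k\}$, each power of $t_k$ is the image under $G^*$ of a rescaled Hermite polynomial. Taking products over coordinates, every monomial again agrees on the flat with a function $G^*p_P$. Uniqueness follows as before. ∎

### C.2 Proof of Corollary 3.2

The case $d=1$ is contained in Theorem 3.1, so let $d\ge2$ and write $y=(y',y_d)$. An invertible affine change of variables multiplies $W$ by a constant. We project along the difference of the two means, translate, and simultaneously diagonalize the two projected covariances. We may thus assume that both target Gaussians have a centered $y'$-marginal with diagonal covariance.

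Every candidate factors as
$$g_x(y)=g_x'(y')\,g_{\pi_x(y')}(y_d).$$
Here $g'_x$ is the marginal density, and $\pi_x(y')$ consists of an affine conditional mean and a constant conditional standard deviation $s_x$. We have $W(x)=\|g_x'\|_2\,(4\pi s_x^2)^{-1/4}$.

*Minimality.* Let $G\mu=G\mu^0$. For each $y'$, let $\mu_{y'}$ be the image of $g'_x(y')\,d\mu(x)$ under $x\mapsto\pi_x(y')$. It is compactly supported and yields the same univariate mixture as $\mu^0_{y'}$, which has at most two atoms. By Theorem 3.1,
$$\int s_x^{-1/2}g_x'(y')\,d\mu\ge\int s_x^{-1/2}g_x'(y')\,d\mu^0, \tag{14}$$
with equality only if $\mu_{y'}=\mu^0_{y'}$.

Let $p'(y')=\prod_{k<d}(4\pi)^{-1/4}|y_k|^{-1/2}/F(0)$. Integrate $p'g'_x$ in $y_{d-1},\dots,y_1$ successively, using $F(z)<F(0)$ for $z\ne0$. This gives $\int p'g_x'\le\|g'_x\|_2$. Equality holds exactly when all successive conditional means vanish, that is, when $g_x'$ is centered with diagonal covariance.

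Integrating (14) against $p'>0$ now gives $\int W\,d\mu\ge\int W\,d\mu^0$.

*Uniqueness.* Suppose that equality holds. Then $g'_x$ is centered with diagonal covariance for $\mu$-almost every $x$, and $\mu_{y'}=\mu^0_{y'}$ for almost every $y'$.

Distinct affine maps agree only on a null set. By Fubini's theorem, $\pi_x$ is therefore one of the target maps for $\mu$-almost every $x$. For each target map $\pi$, comparing the masses at $\pi(y')$ gives
$$\int_{\{\pi_x=\pi\}}g'_x\,d\mu=\int_{\{\pi_x=\pi\}}g'_x\,d\mu^0 .$$
Both mixing measures lie on the flat $\{t=0\}$ in dimension $d-1$. Each is the unique solution of the same problem (2), so they coincide. Since $(g_x',\pi_x)$ determines $x$, we get $\mu=\mu^0$. ∎

## D Proofs related to the error bounds

### D.1 Proof of Theorem 3.3

Put $\nu=\hat\mu_n-\mu^0$ and $\mathcal E=\|G\nu\|_2$. Let $\ell_n=C_1\sqrt{\ln n}$, with $C_1$ large enough in terms of $\mathcal K,B,q$.

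*Control of the noise.* The Fourier transforms satisfy
$$|\widehat{\Gamma_n}(\xi)|\le2,\qquad \mathbb E|\widehat{\Gamma_n}(\xi)|^2\le\frac1n,\qquad |\widehat{G\nu}(\xi)|\le\|\nu\|\,e^{-\sigma_-^2|\xi|^2/2}.$$
Set $\zeta^2=(2\pi)^{-d}\int_{|\xi|\le\ell_n}|\widehat{\Gamma_n}|^2$, so that $\mathbb E\zeta^2\le C(\ln n)^{d/2}/n$. We use $J(\hat\mu_n)\le J(\mu^0)$ and split the Plancherel integral at $|\xi|=\ell_n$ to get
$$\tfrac12\mathcal E^2+\kappa\int W\,d\nu\le\langle\Gamma_n,G\nu\rangle\le\zeta\mathcal E+C\|\nu\|/n. \tag{15}$$

*Control of the mass.* By (15), $\kappa\int W\,d\nu\le\zeta^2/2+C\|\nu\|/n$. The weight $W$ is bounded above and away from zero, and $\|\nu\|\le\|\hat\mu_n\|+1$. For $n\ge n_0$ the last term can be absorbed, which gives $\|\nu\|\le C(1+\zeta^2/\kappa)$. Hence $\mathbb E\|\nu\|\le C$.

*Truncation of the certificates.* Let
$$\Omega_n=\{y:\ n^{-2}\le|y_k-m_k|\le\ell_n\text{ for all }k\}.$$
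For $f\in\{p,p_P\}$, put $N_f=\|f\mathbf 1_{\Omega_n}\|_2$. On $\mathcal K$ we have $g_x(y)\le Ce^{-|y|^2/C}$. The growth bounds of Proposition 4.1 therefore give $\int_{\Omega_n^c}|f|g_x\le C/n$, and so
$$\Big|\int G^*f\,d\nu\Big|\le N_f\,\mathcal E+C\|\nu\|/n. \tag{16}$$
For a flat, $N_p^2\le C(\ln n)^d$ and $N_{p_P}^2\le C(\ln n)^{q+d/2}$. For a variance–mean line, both are at most $e^{C\sqrt{\ln n}}$.

*Conclusion.* Write $W=w+G^*p$. From (15) and (16),
$$\tfrac14\mathcal E^2+\kappa\int w\,d\hat\mu_n\le\kappa\int w\,d\mu^0+(\zeta+\kappa N_p)^2+C\|\nu\|/n .$$
Dividing by $\kappa$, taking expectations and using (5) proves (3). By (5) and (16) again,
$$\Big|\int P\,d\nu\Big|\le C\int R^2d(\hat\mu_n+\mu^0)+\frac{\kappa N_{p_P}^2}2+\frac{\mathcal E^2}{2\kappa}+\frac{C\|\nu\|}n .$$
Thus (4) follows from (3). ∎

### D.2 Proof of Corollary 3.6

The argument is a multivariate form of the moment comparison of Wu and Yang [16]. Let $\mathfrak m$ be the maximum of $|\int P\,d\nu|$ over monomials of degree at most $2s$. By (4), $\mathbb E\mathfrak m\le C\varepsilon_n$. The polynomial $\Pi(x)=\prod_j|x-x_j|^2$ vanishes on the support of $\mu^0$, so $\int\Pi\,d\hat\mu_n\le C\mathfrak m$.

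*Item 1.* We use the Newton form of Kergin interpolation [11]. For $\phi\in C^s(\mathbb R^{2d})$ with bounded derivatives, it provides a polynomial $Q$ of degree at most $s-1$ such that
$$|\phi(x)-Q(x)|\le\frac{\|D^s\phi\|_\infty}{s!}\prod_{j=1}^s|x-x_j| .$$
The coefficients of $Q$ are at most $C\max_{i<s}\|D^i\phi\|_\infty$ in absolute value, uniformly over nodes in $\mathcal K$.

Let $\phi$ be $1$-Lipschitz with $|\phi|\le1$, and let $\rho\in(0,1]$. Its mollification at scale $\rho$ satisfies $|\phi-\phi_\rho|\le\rho$, and $\|D^i\phi_\rho\|_\infty\le C\rho^{1-i}$ for $1\le i\le s$. The interpolant $Q$ of $\phi_\rho$ then has coefficients bounded by $C\rho^{1-s}$, and
$$|\phi-Q|\le\rho+C\rho^{1-s}\Pi^{1/2}\le C(\rho+\rho^{1-2s}\Pi).$$
It follows that $\|\nu\|_{\rm BL}\le C\rho\|\nu\|+C\rho^{1-2s}\mathfrak m$. Take expectations and choose $\rho=\varepsilon_n^{1/(2s)}$. If $\varepsilon_n>1$, the bound $\mathbb E\|\nu\|\le C$ suffices.

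*Item 2.* On $V_i$ we have $|x-x_i|^2\le C'\Pi(x)$, which controls the third term.

Let $\phi$ be $\mathbf 1_{V_j}$ or a coordinate of $(x-x_j)\mathbf 1_{V_j}$. Multiplying $\prod_{i\ne j}|x-x_i|^2$ by a suitable affine function gives a polynomial $Q$ with the same value and gradient as $\phi$ at every atom. Then $|\phi-Q|\le C'\Pi$ on $\mathcal K$, and therefore $|\int\phi\,d\nu|\le C'\mathfrak m$. ∎

## E Proofs of Section 5

We use two classical facts on solutions of $\mathcal HU=0$; see [7, §§2.3.3 and 7.1.4].

- **Regularity.** Solutions are smooth, and real-analytic in $t$. Their derivatives on a compact set are controlled by their supremum on a neighborhood of that set.
- **Harnack's inequality.** Let $K,K^*\subset(-M,M)\times(v_0,v_1]$ be compact, with $\max_Kv<\min_{K^*}v$. Then every smooth nonnegative solution on $\mathcal X$ satisfies $\sup_KU\le C\inf_{K^*}U$, where $C$ depends only on $\mathcal X,K,K^*$.

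### E.1 Proof of Theorem 5.1 and Corollary 5.2

The dual of (2) need not have a solution. We construct a substitute in the interior of $\mathcal X$.

*Approximate certificates.* Let $\mu_\kappa$ minimize (1) with $\hat g_n$ replaced by $G\mu^0$. Put
$$p_\kappa=G(\mu^0-\mu_\kappa)/\kappa,\qquad w_\kappa=W-G^*p_\kappa .$$
The optimality conditions give $w_\kappa\ge0$ on $\mathcal X$ and $\int w_\kappa\,d\mu_\kappa=0$. Hence
$$0\le\int w_\kappa\,d\mu^0=\int W\,d(\mu^0-\mu_\kappa)-\kappa\|p_\kappa\|_2^2 .$$
As $\kappa\to0$, the measures $\mu_\kappa$ stay bounded and their weak limits are feasible for (2). Minimality of $\mu^0$ thus implies $\int w_\kappa\,d\mu^0\to0$. In particular, the infimum of $w_\kappa$ over any neighborhood of $x^*$ in $\mathcal X$ tends to zero.

*Compactness.* The function
$$U_\kappa=W(v_0)-G^*p_\kappa=w_\kappa+W(v_0)-W$$
is a nonnegative solution of $\mathcal HU=0$ on $\mathcal X$. For small $\kappa$, its infimum over a given neighborhood of $x^*$ is at most $1+W(v_0)$. Harnack's inequality then bounds $U_\kappa$ on compact subsets of $\Omega=(-M,M)\times(v_0,v^*)$.

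A subsequence of $w_\kappa$ therefore converges locally uniformly in $\Omega$, with all derivatives. Its limit $w$ satisfies
$$w\ge0,\qquad \mathcal Hw=-W',\qquad w=0\ \text{ on }\operatorname{supp}\mu^0\cap\Omega . \tag{17}$$
The last property follows from Fatou's lemma and continuity.

*Item 1.* At each zero of $w$ we have $\nabla w=0$, hence $\partial_t^2w=-2W'\ge2|W'(v_1)|$. By the implicit function theorem, $\{\partial_tw=0\}$ is a smooth graph over $v$ near such a point. This graph contains all nearby zeros of $w$.

*Item 2.* Apply Harnack's inequality to slight enlargements of $K$ and $K^*$. This bounds the derivatives of $w$ of order at most three on $K$, in terms of $\mathcal X,K,K^*$ only. For two zeros $x,x'\in K$,
$$0=\partial_tw(x')-\partial_tw(x)=\partial_t^2w(x)\,(t'-t)+O\big(|t'-t|^2+|v'-v|\big).$$
This proves (8).

*Corollary 5.2.* By item 1, the support is covered by $\partial\mathcal X$, one horizontal segment and countably many graphs. It therefore has zero area.

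For the second claim, fix $K,K^*$ as in item 2, with nonempty interiors. Take $x^*$ in the interior of $K^*$, and two interior points of $K$ that violate (8). These conditions define a nonempty open set of triples. ∎

### E.2 Proof of Theorem 5.3

The next lemma follows from the heat-potential results of Nguyen and Nguyen [13]. We include a short proof for the rectangle.

**Lemma E.1.** *Let $\nu$ be a finite signed measure on $\mathcal X$ with $G\nu=0$. Then $\int h\,d\nu=0$ whenever $\mathcal Hh=0$ on a neighborhood of $\mathcal X$. If $\nu$ is carried by the graph of $\gamma$, then $\nu=0$.*

*Proof.* Let $\varphi_a$ be the density of $\mathcal N(0,a)$, and put
$$U(t,v)=\int\mathbf 1_{v'>v}\,\varphi_{v'-v}(t-t')\,d\nu(t',v').$$
This function is locally integrable on $\mathbb R^2$, and $(\frac12\partial_t^2+\partial_v)U=-\nu$ in the sense of distributions. It vanishes for $v\ge v_1$.

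Since $G\nu=0$, we have $\int e^{\lambda t'+\lambda^2v'/2}d\nu=0$ for all $\lambda\in\mathbb C$. Taking Fourier transforms in $t$ shows that $U=0$ for $v<v_0$. For $t>M$ and $\lambda>0$,
$$\int U(t,v)e^{\lambda^2v/2}dv=\frac{e^{-\lambda t}}\lambda\int e^{\lambda t'+\lambda^2v'/2}d\nu=0 .$$
By uniqueness of Laplace transforms, $U=0$ for $t>M$, and likewise for $t<-M$. So $U$ is supported in $\mathcal X$, and $\int h\,d\nu=-\int U\,\mathcal Hh=0$.

If $\nu$ is carried by the graph, then $U$ is analytic in $t$ on each side of it. Since $U$ vanishes for $|t|>M$, it vanishes off the graph. Hence $\nu=0$. ∎

*Convergence of the series.* By (9), $b_j$ is a sum of at most $2^j$ terms. Each is obtained from $b_2$ by at most $j/2$ applications of $2\partial_v$ and at most $j$ multiplications by $-2\gamma'$.

Fix a small $\epsilon>0$, and apply Cauchy's estimate at each differentiation, shrinking the complex neighborhood by $\epsilon/j$. This gives $|b_j|\le C^jj^{j/2}$ on a fixed neighborhood of $[v_0,v_1]$. The constant is uniform when $\sup_O|\gamma|$ stays bounded.

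The series thus converges locally uniformly for all $t$ and all $v$ in that neighborhood. Termwise differentiation gives $\mathcal Hw_\gamma=-W'$.

*Uniqueness of the Cauchy problem.* Let $w$ solve (7) in the interior of $\mathcal X$, with $w=\partial_tw=0$ on the graph. Differentiating $\partial_t^jw(\gamma(v),v)$ in $v$ shows that these functions satisfy (9). Since $w$ is analytic in $t$, it equals $w_\gamma$.

*The equivalences.* Clearly (a) implies (b).

Assume (b), and apply the construction of Appendix E.1 with $x^*=(\gamma(v_1),v_1)$. The function $w$ in (17) is nonnegative and vanishes on the graph, so $\partial_tw$ vanishes there too. Hence $w_\gamma=w\ge0$ in the interior of $\mathcal X$, and (c) follows by continuity.

Assume (c). Let $\mu^0$ be carried by the graph, and let $\mu\in\mathcal M(\mathcal X)^+$ satisfy $G\mu=G\mu^0$. Lemma E.1, applied to $h=W-w_\gamma$, gives
$$\int W\,d(\mu-\mu^0)=\int w_\gamma\,d\mu\ge0 .$$
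This proves (a).

*The strict condition.* If $w_\gamma>0$ off the graph, equality in the last display forces $\mu$ onto the graph. Lemma E.1 then gives $\mu=\mu^0$.

For $\gamma(v)=m+c\sqrt v$ and $\gamma(v)=m+cv$, uniqueness of the Cauchy problem identifies $w_\gamma$ with the function $W-G^*p$ of Proposition 4.1. It is positive off the graph.

Finally, since $b_2>0$, the strict condition says that the continuous function
$$\sum_{j\ge2}b_j(v)\frac{(t-\gamma(v))^{j-2}}{j!}$$
is positive on the compact set $\mathcal X$. By the uniform bounds on $b_j$, this function depends continuously on $\gamma$, for the supremum norms on $\mathcal X$ and on $O$. Positivity therefore persists under small perturbations. ∎
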